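# JitterMDS: Monotone Weighted Multidimensional Scaling at Subquadratic Cost per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Multidimensional Scaling (WMDS) places $n$ points in $\mathbb R^p$ by minimizing a non-convex, non-smooth stress function. StableMDS (Fang et al., 2025) never increases the stress and reaches approximate stationarity in $\mathcal O(\varepsilon^{-2})$ iterations, each costing $\mathcal O(n^2p)$. Its sampled variant is cheaper but has no guarantee. We introduce *JitterMDS*, which keeps the iteration bound and lowers the expected amortized cost of an iteration to $\tilde{\mathcal O}(p\min\{n^{3/2},n/\eta\})$, where $\eta$ is the relative accuracy. With high probability, every iteration decreases the original stress, and the last iterate is approximately stationary in all points simultaneously. The result holds for arbitrary nonnegative weights and dissimilarities, in every dimension, with no lower bound on the separation of the points. For unit weights and bounded data, the total time is $\tilde{\mathcal O}(np/\eta^3)$, which can be smaller than the size of the input. The main observation is that the near-collisions which make sampled gradients unreliable also make a random perturbation decrease the stress, by enough to pay for the extra sampling.

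## 1 Introduction

Multidimensional Scaling represents objects as points whose distances approximate given dissimilarities. It is a standard tool in dimensionality reduction, graph drawing and sensor localization. Given dissimilarities $d_{ij}\ge0$ and weights $w_{ij}\ge 0$, WMDS seeks $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_n]^\top\in\mathbb R^{n\times p}$ solving

$$\min_{\mathbf Y}\Big\{S(\mathbf Y):=\sum_{i<j}w_{ij}\big(\|\mathbf y_i-\mathbf y_j\|-d_{ij}\big)^2\Big\}.$$

The common first-order solvers fall into two groups. Stress Majorization (De Leeuw, 1988) and StableMDS (Fang et al., 2025) are monotone, but visit every weighted pair in every iteration. Sampling methods, such as stochastic SMACOF (Rajawat and Kumar, 2017), FastMDS (Fang et al., 2025) and Block-SGD (Hangan et al., 2026), visit few pairs, but do not retain the monotonicity and the iteration bound of StableMDS.

For smooth finite sums, variance reduction reconciles cheap iterations with fast convergence. Applying it to the stress raises two difficulties. The first is **unbounded curvature**: the gradient of a term changes arbitrarily fast when its two points are close. The second is **the cost of finding close pairs**, since they change as the points move and a search through all pairs is too expensive. We resolve both. Our contributions are the following.

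- We propose *JitterMDS* and prove that, with high probability, it is monotone and stops within $\mathcal O(\varepsilon^{-2})$ iterations. With $m$ weighted pairs, an iteration has expected amortized cost $\tilde{\mathcal O}(p\min\{\sqrt{mn},n/\eta\})$ instead of $\mathcal O(mp)$ (Theorem 1). For dense weights this saves a factor of at least $\sqrt n$, up to logarithms.
- For unit weights and bounded data, we show that the method runs in total expected time $\tilde{\mathcal O}(np/\eta^3)$, without reading most dissimilarities (Corollary 1).

## 2 Background & Related Work

### 2.1 Preliminaries

Let $\mathcal E$ be the set of pairs $e=ij$, $i<j$, with $w_e>0$, and let $m=|\mathcal E|$. Point $i$ belongs to $n_i$ such pairs. We discard isolated points, so $n\le 2m$. Define

$$c_e:=w_ed_e,\qquad W_i:=\sum_{e\ni i}w_e,\qquad C_i:=\sum_{e\ni i}c_e,\qquad \tau_e:=\frac1{W_i}+\frac1{W_j}.$$

Write $\mathbf z_e(\mathbf Y):=\mathbf y_i-\mathbf y_j$, $r_e:=\|\mathbf z_e\|$ and $\mathbf u_e:=\mathbf z_e/r_e$. For $\mathbf a\in\mathbb R^p$, let $[\mathbf a]_e$ be the $n\times p$ matrix with $i$-th row $\mathbf a$, $j$-th row $-\mathbf a$, and zeros elsewhere. We use the mutually dual norms

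$$\|\mathbf H\|_W^2:=\sum_iW_i\|\mathbf h_i\|^2,\qquad \|\mathbf G\|_*^2:=\sum_i\frac{\|\mathbf g_i\|^2}{W_i}.$$

The definitions and the Cauchy–Schwarz inequality give

$$\sum_ew_e\tau_e=n,\quad \|[\mathbf a]_e\|_*^2=\tau_e\|\mathbf a\|^2,\quad \|\mathbf z_e(\mathbf H)\|^2\le\tau_e\|\mathbf H\|_W^2,\quad \sum_ew_e\|\mathbf z_e(\mathbf H)\|^2\le2\|\mathbf H\|_W^2. \tag{1}$$

If the rows of $\mathbf Y$ are distinct, then $S$ is differentiable at $\mathbf Y$, and

$$\mathbf G(\mathbf Y):=\tfrac12\nabla S(\mathbf Y)=\sum_e[w_e\mathbf z_e-c_e\mathbf u_e]_e .$$

We call such a configuration *$\varepsilon$-stationary* if $\|\mathbf G(\mathbf Y)\|_*\le\varepsilon$.

The initial configuration $\mathbf Y^{(0)}$ has distinct rows, which may be arbitrarily close. Put $\Delta:=S(\mathbf Y^{(0)})-\inf S$, and fix a number

$$\sigma\ge\Big(\sum_ew_ed_e^2\Big)^{1/2}+S(\mathbf Y^{(0)})^{1/2}.$$

The right side can be computed in one pass over the input. We refer to $\varepsilon/\sigma$ as the relative accuracy. Running times count real operations, including square roots, logarithms, rounding, and uniform or Gaussian draws. The notation $\tilde{\mathcal O}$ hides logarithms of $n$, $\sigma/\varepsilon$ and the inverse failure probability.

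### 2.2 Stress Majorization and StableMDS

StableMDS visits the points in turn and replaces $\mathbf y_i$ by $\mathbf y_i-\mathbf g_i/W_i$. This lowers the stress by at least $\|\mathbf g_i\|^2/W_i$, which explains our choice of norm. Propositions 2 and 3 of Fang et al. (2025) state that the method is monotone and that, for each $i$, some iterate among the first $\mathcal O(\Delta/\varepsilon^2)$ sweeps satisfies $\|\mathbf g_i\|^2/W_i\le\varepsilon^2$. The resulting work bound is $\mathcal O(mp\Delta/\varepsilon^2)$.

Our criterion is stronger, since it bounds the sum of these $n$ quantities at a single configuration. Bounding only their maximum can be done more cheaply by greedy selection of points. For the sum, the greedy argument needs $n$ times as many updates and gives no saving.

Stress Majorization also costs $\mathcal O(n^2p)$ per iteration once its Laplacian has been factorized. Gur et al. (2020) and Ram and Sabach (2024) prove convergence of the entire sequence of iterates for alternating and inertial methods. Their iterations visit all weighted pairs, as do the epochs of the stochastic method of Zheng et al. (2019).

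### 2.3 Variance Reduction

In our normalization, the standard minibatch analysis (Ghadimi and Lan, 2013) calls for order $n\sigma^2/\varepsilon^2$ pairs per iteration. SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018) reduce such costs by sampling differences of gradients, under a mean-square smoothness assumption. The closest results for differences of convex functions are DCA-PAGE (Nguyen et al., 2025) and the momentum methods of Chayti and Jaggi (2025). Both require the sampled concave part to be smooth. Faster Newton-type rates, such as those of He and Zhang (2026), require Lipschitz higher derivatives. The stress satisfies none of these smoothness assumptions. To our knowledge, no bound of the form in Theorem 1 was previously available for it.

Several of our ingredients are borrowed. The recursive estimator and normalized step come from SARAH and SPIDER. Random perturbations are a standard way to exploit negative curvature (Jin et al., 2017), and De Leeuw (1984) showed that pairs with $c_e>0$ cannot coincide at a local minimum of the stress. Re-examining a pair only after sufficient motion follows Verlet (1967) and Basch et al. (1999). Our preprocessing is related to the sparsification of graphs and of sums of norms (Spielman and Teng, 2011; Jambulapati et al., 2023), although we need to preserve gradients. The new step is to charge the variance, the sample size and the tracking cost to the additional descent that the perturbation produces.

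## 3 Methodology

We first analyze a single perturbed step and then build the solver around it. Proofs not given here appear in the Supplementary Materials. Fix $0<\varepsilon\le\sigma$ and $0<\delta\le1/2$, and set

$$s:=\frac{\varepsilon}{16},\qquad T:=\Big\lceil\frac{\sigma^2}{s^2}\Big\rceil,\qquad L:=\ln\frac{10mT^2}{\delta},\qquad \kappa:=\min\Big\{\sqrt{\frac{2m}n},\frac\sigma s\Big\},$$

$$b:=400L\kappa,\qquad \theta:=\frac{s^2}{bn},\qquad V:=\frac{s^2}{32L}.$$

Note that $\kappa\ge1$ and $e^L\ge75n$. The step length will be $s$, and a typical iteration will examine about $bn$ pairs. We have not optimized the constants.

### 3.1 Theoretical Foundation

Choose radii $\rho_i>0$ such that

$$\sum_iW_i\rho_i^2\le s^2,\qquad W_i\rho_i^2\ge\frac{s^2}3\max\Big\{\frac1n,\frac{n_i}{2m},\frac{C_i^2}{2\sigma^2W_i}\Big\}. \tag{2}$$

Equality in the second condition is a valid choice. Indeed, $C_i^2/W_i\le\sum_{e\ni i}w_ed_e^2$, so each of the three entries sums to at most one over $i$. Write $\rho_e:=\rho_i+\rho_j$.

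Pairs with small $c_e$ are too weak to pay for being tracked, so we thin them. Independently for each pair, let

$$\tilde c_e:=\begin{cases}c_e/\pi_e&\text{with probability }\pi_e:=\min\{1,c_e\rho_e/\theta\},\\0&\text{otherwise.}\end{cases}$$

The retained set $\mathcal F:=\{e:\tilde c_e>0\}$ satisfies

$$\tilde c_e\rho_e\ge\theta\qquad(e\in\mathcal F). \tag{3}$$

The weights $w_e$ are unchanged. Define

$$\mathbf F_e(\mathbf Y):=[w_e\mathbf z_e-\tilde c_e\mathbf u_e]_e,\qquad \tilde{\mathbf G}:=\sum_e\mathbf F_e,\qquad \Phi(\mathbf Y):=\sum_e(\tilde c_e-c_e)r_e(\mathbf Y).$$

At configurations with distinct rows, $\nabla\Phi=\mathbf G-\tilde{\mathbf G}$. The first lemma therefore controls the gradient error at all of them at once.

**Lemma 1.** *We have $\mathbb E|\mathcal F|\le2bn\kappa$. With probability at least $1-2e^{-L}$, the function $\Phi$ is $s$-Lipschitz on $\mathbb R^{n\times p}$ with respect to $\|\cdot\|_W$.*

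Given a nonzero estimate $\hat{\mathbf G}$ of $\tilde{\mathbf G}(\mathbf Y)$, define the normalized step $\mathbf X$ and the scales $\alpha_i$ by

$$\mathbf x_i:=-\frac{s\,\hat{\mathbf g}_i}{W_i\|\hat{\mathbf G}\|_*},\qquad \alpha_i:=\|\mathbf x_i\|+\rho_i,\qquad \alpha_e:=\alpha_i+\alpha_j .$$

Then $\|\mathbf X\|_W=s$ and $\sum_iW_i\alpha_i^2\le4s^2$. The *perturbed step* is $\mathbf H:=\mathbf X+\boldsymbol\Xi$, where the rows $\boldsymbol\xi_i$ of the jitter $\boldsymbol\Xi$ are drawn as follows.

- If $p\ge2$, they are independent, and $\boldsymbol\xi_i$ is uniform on the sphere of radius $\alpha_i/8$.
- If $p=1$, put $a_i:=\alpha_i/(40\sqrt L)$ and $R_i:=s/(8\sqrt{W_i})\ge2a_i$. Draw independent $\omega_i$ with density proportional to $\omega^{-3}$ on $[a_i,R_i]$, and repeat the entire draw until $\sum_iW_i\omega_i^2\le s^2/16$. Set $\xi_i=\pm\omega_i$ with independent fair signs.

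In both cases $\|\boldsymbol\Xi\|_W\le s/4$ and $\|\mathbf H\|_W\le5s/4$, and the rows of $\mathbf Y+\mathbf H$ are almost surely distinct. Define the *surplus* of the step by

$$\mathcal D:=\sum_{e\in\mathcal F}\tilde c_eD_e,\qquad D_e:=r_e(\mathbf Y+\mathbf H)-\langle\mathbf u_e(\mathbf Y),\mathbf z_e(\mathbf Y+\mathbf H)\rangle\ge0.$$

The usual majorization argument discards this term. We keep it.

**Lemma 2 (Descent with surplus).** *Suppose that $\Phi$ is $s$-Lipschitz, $\|\hat{\mathbf G}-\tilde{\mathbf G}(\mathbf Y)\|_*\le s$ and $\|\hat{\mathbf G}\|_*>8s$. Then every outcome of the jitter satisfies*

$$S(\mathbf Y+\mathbf H)\le S(\mathbf Y)-3s^2-2\mathcal D.$$

Let $\lambda_e:=\|\mathbf h_i\|+\|\mathbf h_j\|$. With $r_e=r_e(\mathbf Y)$, we measure crowding by

$$J_e:=\frac{\tilde c_e\alpha_e^2}{r_e+\alpha_e},\qquad J:=\sum_{e\in\mathcal F}J_e,\qquad N:=\sum_{e\in\mathcal F}\frac{\lambda_e}{r_e+\lambda_e}.$$

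The quantity $J$ will control the variance and the sample size, and $N$ will control the cost of tracking distances.

**Lemma 3.** *Take expectations over the jitter. If $p\ge2$, then*

$$J\le576\,\mathbb E\mathcal D\qquad\text{and}\qquad N\le 2J/\theta.$$

*If $p=1$, each draw of $(\omega_i)$ is accepted with probability at least $1/2$, and*

$$\mathbb EN\le2\cdot10^5L\,\mathbb E\mathcal D/\theta+272\sqrt{n|\mathcal F|}.$$

### 3.2 JitterMDS

For every $e\in\mathcal F$, the algorithm stores the length $\ell_e$ that it last recorded. The pair *expires* when one of its endpoints has traveled a total path length greater than $\ell_e/4$ since that recording. Until then,

$$\ell_e/2\le r_e\le3\ell_e/2. \tag{4}$$

The stiffness $k_e$ and the sampling probability $q_e$ of a pair are

$$k_e:=\begin{cases}w_e+2\tilde c_e/\ell_e&\text{if }e\in\mathcal F\text{ and }p\ge2,\\ w_e&\text{otherwise,}\end{cases}\qquad q_e:=\min\{1,b\tau_ek_e\}.$$

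The gradient estimate is occasionally rebuilt by a procedure $\mathrm{Refresh}(\mathbf Y)$. Put $\mathbf Z_e:=[w_e\mathbf z_e(\mathbf Y)]_e$ and $q_e^0:=\min\{1,\sigma^2w_e\tau_e/V\}$. Call $e$ *oversized* if $q_e^0<1$ and $\|\mathbf Z_e\|_*/q_e^0>s/(8L)$. The procedure draws each $e\in\mathcal E$ independently with probability $q_e^0$ and returns

$$\sum_{e\text{ drawn, not oversized}}\frac{\mathbf Z_e}{q_e^0}-\sum_{e\in\mathcal F}[\tilde c_e\mathbf u_e(\mathbf Y)]_e .$$

---

**Algorithm 1** JitterMDS

**Input:** weights, dissimilarities, $\mathbf Y^{(0)}$, $\sigma$, $\varepsilon$, $\delta$.

Draw $(\tilde c_e)$. Set $\ell_e\leftarrow r_e(\mathbf Y^{(0)})$ for $e\in\mathcal F$, $\hat{\mathbf G}\leftarrow\mathrm{Refresh}(\mathbf Y^{(0)})$ and $\nu\leftarrow0$.

**For** $t=0,\dots,T-1$:

1. If $\|\hat{\mathbf G}\|_*\le8s$, **return** $\mathbf Y^{(t)}$.
2. Draw the perturbed step $\mathbf H$ and set $\mathbf Y^{(t+1)}=\mathbf Y^{(t)}+\mathbf H$.
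3. Let $\mathcal A\subseteq\mathcal F$ be the set of pairs that expire through this move.
4. Increase $\nu$ by $\nu_t:=\frac2b\sum_{e=ij\in\mathcal E\setminus\mathcal A}k_e(\|\mathbf h_i\|^2+\|\mathbf h_j\|^2)$.
5. Form $\mathcal B$ by drawing each $e\in\mathcal E\setminus\mathcal A$ independently with probability $q_e$. With $\mathbf U_e:=\mathbf F_e(\mathbf Y^{(t+1)})-\mathbf F_e(\mathbf Y^{(t)})$, add $\sum_{e\in\mathcal A}\mathbf U_e+\sum_{e\in\mathcal B}\mathbf U_e/q_e$ to $\hat{\mathbf G}$.
6. Record $\ell_e\leftarrow r_e(\mathbf Y^{(t+1)})$ for $e\in\mathcal A$.
7. If $\nu>V$, set $\hat{\mathbf G}\leftarrow\mathrm{Refresh}(\mathbf Y^{(t+1)})$ and $\nu\leftarrow0$.

**Return** $\mathbf Y^{(T)}$.

---

We count an iteration only if it reaches Step 2. Let $\hat{\mathbf G}^{(t)}$ be the estimate tested at $\mathbf Y^{(t)}$. Call it *accurate* if $\|\hat{\mathbf G}^{(t)}-\tilde{\mathbf G}(\mathbf Y^{(t)})\|_*\le s$. Iteration $t$ is *good* if it reaches Step 2, $\Phi$ is $s$-Lipschitz, and $\hat{\mathbf G}^{(0)},\dots,\hat{\mathbf G}^{(t)}$ are accurate. Put $L_p:=L$ for $p\ge2$ and $L_1:=L^2$.

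**Proposition 1.** *With probability at least $1-\delta/(mT)$, the function $\Phi$ is $s$-Lipschitz and every tested estimate is accurate.*

**Proposition 2.** *Algorithm 1 can be implemented so that its initialization takes time $\mathcal O((p+\log n)m)$ and its good iterations take total expected time $\mathcal O((p+\log n)L_p\,n\kappa\Delta/s^2)$.*

Together they give our main result.

**Theorem 1.** *Let $p\ge1$, and let the weights and dissimilarities be arbitrary nonnegative numbers. With probability at least $1-\delta$, every iteration of JitterMDS satisfies*

$$S(\mathbf Y^{(t+1)})\le S(\mathbf Y^{(t)})-\varepsilon^2/86,$$

*and the algorithm returns an $\varepsilon$-stationary configuration after at most $86\Delta/\varepsilon^2$ iterations. Its expected running time is*

$$\mathcal O\left((p+\log n)\left(m+L_p\min\Big\{\sqrt{mn},\frac{n\sigma}{\varepsilon}\Big\}\frac{\Delta}{\varepsilon^2}\right)\right).$$

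*Proof.* On the event of Proposition 1, all iterations are good. By Lemma 2, each lowers $S$ by at least $3s^2\ge\varepsilon^2/86$. There are therefore at most $\Delta/(3s^2)<T$ of them, and the algorithm returns from Step 1. At the output,

$$\|\mathbf G\|_*\le\|\hat{\mathbf G}\|_*+\|\hat{\mathbf G}-\tilde{\mathbf G}\|_*+\|\nabla\Phi\|_*\le10s<\varepsilon.$$

Proposition 2 bounds the time spent on initialization and good iterations. Other iterations occur with probability at most $\delta/(mT)$. There are at most $T$ of them, and each costs $\mathcal O((p+\log n)m)$ in the implementation of Section E. They add only $\mathcal O(p+\log n)$ to the expectation. ∎

**Table 1:** Work bounds for dense weights, with $\eta=\varepsilon/\sigma$, omitting logarithms and one pass over the input. The minibatch row is the generic baseline of Section 2.3.

| Method | Cost per iteration | Iterations | Monotone |
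|---|---|---|---|
| StableMDS | $n^2p$ | $\Delta/\varepsilon^2$ | Yes |
| FastMDS | $np\times$ sample size | No bound | No guarantee |
| Minibatch gradient descent | $p\min\{n^2,n/\eta^2\}$ | $\Delta/\varepsilon^2$ | In expectation, until stationary |
| JitterMDS | $p\min\{n^{3/2},n/\eta\}$, amortized | $\Delta/\varepsilon^2$ | With high probability |

### 3.3 Sublinear-Time JitterMDS

The additive term $m$ in Theorem 1 comes from initialization. It can be removed for unit weights.

**Corollary 1.** *Suppose that all weights equal one and that a dissimilarity can be read in constant time. Suppose also that $d_{ij}\le \bar d$ and $\|\mathbf y_i^{(0)}\|\le \bar d$ for a known $\bar d$. Let $0<\eta\le1$. Then JitterMDS can be run in expected time $\tilde{\mathcal O}(np/\eta^3)$, reading $\tilde{\mathcal O}(n/\eta^2)$ dissimilarities in expectation. With probability at least $1-\delta$, it decreases $S$ at every iteration and returns a configuration satisfying*

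$$\frac1n\sum_i\Big\|\frac{\mathbf g_i}{n-1}\Big\|^2\le\eta^2\bar d^{\,2}.$$

The left side is the mean squared length of the StableMDS steps evaluated at the output.

## 4 Conclusion

We showed that the monotonicity and the iteration bound of StableMDS can be kept at subquadratic amortized cost per iteration, with no smoothness or separation assumption. The improvement concerns total work, and the number of iterations remains $\mathcal O(\Delta/\varepsilon^2)$. The guarantees hold with high probability, and the general implementation uses $\mathcal O(m+np)$ auxiliary memory. There is no gain when $m=\mathcal O(n)$. Our results are theoretical, and practical parameter choices and matching lower bounds remain open.

# Supplementary Materials

## A Proof of Lemma 1

**Step 1: The size of $\mathcal F$.** If $\kappa=\sqrt{2m/n}$, then $|\mathcal F|\le m\le n\kappa^2\le bn\kappa$. Otherwise $\kappa=\sigma/s$, and

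$$\mathbb E|\mathcal F|\le\frac1\theta\sum_iC_i\rho_i\le\frac s\theta\Big(\sum_i\frac{C_i^2}{W_i}\Big)^{1/2}\le\frac{\sqrt2\,\sigma s}{\theta}=\sqrt2\,bn\kappa .$$

**Step 2: Row sums.** Call $e$ *light* if $0<\pi_e<1$. Only light pairs contribute to $\Phi$. They satisfy

$$c_e<\theta/\rho_e,\qquad \tilde c_e\in\{0,\theta/\rho_e\},\qquad \mathbb E\tilde c_e=c_e.$$

Let $C_i'$ and $\tilde C_i'$ be the sums of $c_e$ and $\tilde c_e$ over the light pairs containing $i$. We claim that

$$C_i'\le3\kappa W_i\rho_i. \tag{5}$$

If $\kappa=\sigma/s$, then (2) gives $C_i\le\sqrt6\,\kappa W_i\rho_i$. If $\kappa^2=2m/n$, then (2) gives

$$C_i'\le\frac{n_i\theta}{\rho_i}\le\frac{6m}{bn}W_i\rho_i=\frac{3\kappa^2}{b}W_i\rho_i.$$

Since $b\ge\kappa$, the claim holds in both cases.

The variable $\tilde C_i'/(W_i\rho_i)$ thus has mean at most $3\kappa$. It is a sum of independent nonnegative terms, each at most $\theta/(W_i\rho_i^2)\le3/b$. By the Chernoff bound, it exceeds $6\kappa$ with probability at most $e^{-b\kappa/3}$. Outside an event of probability at most $ne^{-b\kappa/3}\le e^{-L}$, we therefore have

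$$C_i'+\tilde C_i'\le9\kappa W_i\rho_i\quad\text{for all }i. \tag{6}$$

**Step 3: One dimension.** Consider $\Phi_1(\mathbf y):=\sum_e(\tilde c_e-c_e)|y_i-y_j|$ on $\mathbb R^n$. It is continuous, and it is linear on each of the $n!$ cones given by an ordering of the coordinates. On a fixed cone, its gradient $\boldsymbol\Gamma$ satisfies

$$\langle\boldsymbol\Gamma,\mathbf v\rangle=\sum_{e=ij\text{ light}}\pm(\tilde c_e-c_e)(v_i-v_j), \tag{7}$$

with deterministic signs. We treat small and large coordinates of $\mathbf v$ separately, in the spirit of Friedman et al. (1989). Put $\mu:=36\kappa/s$ and

$$\mathcal V:=\{\mathbf v:\|\mathbf v\|_W\le1,\ |v_i|\le\mu\rho_i\text{ for all }i\}.$$

For fixed $\mathbf v\in\mathcal V$, the terms of (7) are independent, centered, and bounded in absolute value by $\theta\mu$. We have $\operatorname{Var}\tilde c_e\le c_e\theta/\rho_e$ and $(v_i-v_j)^2/\rho_e\le v_i^2/\rho_i+v_j^2/\rho_j$. By (5), the total variance is at most

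$$\theta\sum_iC_i'v_i^2/\rho_i\le3\kappa\theta.$$

Bernstein's inequality yields

$$\Pr\big(\langle\boldsymbol\Gamma,\mathbf v\rangle>s/4\big)\le\exp\Big(-\frac{s^2/16}{2(3\kappa\theta+\theta\mu s/12)}\Big)=\exp\Big(-\frac{bn}{192\kappa}\Big)\le e^{-2nL}.$$

Since $\mathcal V$ is a symmetric convex body, the standard volume argument gives $\mathcal N\subset\mathcal V$ with $|\mathcal N|\le5^n$ and $\mathcal V\subset\mathcal N+\frac12\mathcal V$. The maximum of a linear functional on $\mathcal V$ is at most twice its maximum on $\mathcal N$. Also, $n!\,5^n\le e^{nL}$. Hence, outside an event of probability at most $e^{-L}$, we have $\langle\boldsymbol\Gamma,\mathbf v\rangle\le s/2$ for all cones and all $\mathbf v\in\mathcal V$.

Now take any $\mathbf v$ with $\|\mathbf v\|_W\le1$, and let $\mathcal I:=\{i:|v_i|>\mu\rho_i\}$. Setting the coordinates in $\mathcal I$ to zero gives a vector of $\mathcal V$. By (6), the coordinates in $\mathcal I$ contribute at most

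$$9\kappa\sum_{i\in\mathcal I}W_i\rho_i|v_i|\le9\kappa/\mu=s/4.$$

Thus $\|\boldsymbol\Gamma\|_*\le3s/4$ on every cone, and $\Phi_1$ is $(3s/4)$-Lipschitz.

**Step 4: Arbitrary dimension.** Let $\boldsymbol\gamma$ be a standard Gaussian vector in $\mathbb R^p$. Since $\|\mathbf z\|=\sqrt{\pi/2}\,\mathbb E|\langle\mathbf z,\boldsymbol\gamma\rangle|$, we have $\Phi(\mathbf Y)=\sqrt{\pi/2}\,\mathbb E_{\boldsymbol\gamma}\Phi_1(\mathbf Y\boldsymbol\gamma)$. Moreover, $\mathbb E\|\mathbf H\boldsymbol\gamma\|_W\le\|\mathbf H\|_W$ for every matrix $\mathbf H$. The Lipschitz constant of $\Phi$ is therefore at most $\sqrt{\pi/2}\cdot3s/4<s$. ∎

## B Proof of Lemma 2

Write $S=\sum_e(w_ed_e^2+w_er_e^2-2\tilde c_er_e)+2\Phi$. Expanding at $\mathbf Y$ gives the identity

$$S(\mathbf Y+\mathbf H)-S(\mathbf Y)=2\langle\tilde{\mathbf G}(\mathbf Y),\mathbf H\rangle+\sum_ew_e\|\mathbf z_e(\mathbf H)\|^2+2\big(\Phi(\mathbf Y+\mathbf H)-\Phi(\mathbf Y)\big)-2\mathcal D .$$

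Since $\langle\hat{\mathbf G},\mathbf X\rangle=-s\|\hat{\mathbf G}\|_*$ and $\|\boldsymbol\Xi\|_W\le s/4$,

$$\langle\hat{\mathbf G},\mathbf H\rangle\le-\tfrac34s\|\hat{\mathbf G}\|_*\le-6s^2.$$

Recall that $\|\mathbf H\|_W\le5s/4$. The first term of the identity is at most $-12s^2+\frac52s^2$. The second is at most $\frac{25}8s^2$ by (1), and the third is at most $\frac52s^2$. These bounds sum to $-\frac{31}8s^2\le-3s^2$. ∎

## C Proof of Lemma 3

**Case 1: $p\ge2$.** Here $\lambda_e\le9\alpha_e/8$. Let $\boldsymbol\Pi$ be the projection orthogonal to $\mathbf u_e$, and put $\mathbf z':=\mathbf z_e(\mathbf Y+\mathbf H)$. Then

$$\|\boldsymbol\Pi\mathbf z'\|^2=D_e\big(\|\mathbf z'\|+\langle\mathbf u_e,\mathbf z'\rangle\big)\le2(r_e+\lambda_e)D_e\le\tfrac94(r_e+\alpha_e)D_e.$$

The jitters are independent, centered and isotropic, so

$$\mathbb E\|\boldsymbol\Pi\mathbf z'\|^2\ge\Big(1-\frac1p\Big)\frac{\alpha_i^2+\alpha_j^2}{64}\ge\frac{\alpha_e^2}{256}.$$

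Hence $J_e\le576\,\tilde c_e\mathbb ED_e$. By (3), $\tilde c_e\alpha_e\ge\theta$, and therefore

$$\frac{\lambda_e}{r_e+\lambda_e}\le\frac{2\alpha_e}{r_e+\alpha_e}\le\frac{2J_e}\theta.$$

Summing over $\mathcal F$ proves both claims.

**Case 2: $p=1$.** Since $R_i\ge2a_i$, the density of $\omega_i$ before rejection lies between $2a_i^2\omega^{-3}$ and $\frac83a_i^2\omega^{-3}$ on $[a_i,R_i]$. By (2), $R_i/a_i\le5\sqrt{3nL}\le e^L$. Before rejection, it follows that

$$\mathbb E\sum_iW_i\omega_i^2\le\frac83L\sum_iW_ia_i^2\le\frac{s^2}{150}.$$

Each term $W_i\omega_i^2$ is at most $s^2/64$. By Markov's inequality, the other terms sum to more than $3s^2/64$ with probability at most $64/450$. The draw is thus accepted with probability at least $1/2$, even conditionally on any value of one $\omega_i$.

After acceptance, the marginal density of $\omega_i$ consequently lies between $a_i^2\omega^{-3}$ and $\frac{16}3a_i^2\omega^{-3}$. In particular, $\mathbb E\omega_i\le\frac{16}3a_i\le\alpha_i$, so $\mathbb E\lambda_e\le2\alpha_e$. Put $y_e:=r_e+\alpha_e$. Concavity gives

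$$\mathbb E\frac{\lambda_e}{r_e+\lambda_e}\le\frac{2\alpha_e}{y_e}. \tag{8}$$

Name the endpoints of $e\in\mathcal F$ so that $\alpha_i\ge\alpha_j$. Let $z':=z_e(\mathbf Y+\mathbf X)$, so that $|z'|\le y_e$. Given the magnitudes, apply Jensen's inequality to the sign of $\xi_j$ and then average over the sign of $\xi_i$. This yields

$$\mathbb E[D_e\mid\boldsymbol\omega]\ge\tfrac12\big(|z'+\omega_i|+|z'-\omega_i|\big)-|z'|\ge(\omega_i-y_e)_+.$$

Suppose first that $3y_e\le R_i$. Since $y_e\ge a_i$,

$$\mathbb ED_e\ge y_e\int_{2y_e}^{3y_e}\frac{a_i^2}{\omega^3}\,d\omega=\frac{5a_i^2}{72y_e}\ge\frac{\alpha_e^2}{10^5Ly_e}.$$

By (3), the right side of (8) is then at most $2\cdot10^5L\,\tilde c_e\mathbb ED_e/\theta$.

If instead $3y_e>R_i$, the right side of (8) is at most $12\alpha_i/R_i=96\sqrt{W_i}\,\alpha_i/s$. Let $f_i\le n$ be the degree of $i$ in $\mathcal F$. These pairs contribute at most

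$$\frac{96}s\sum_if_i\sqrt{W_i}\,\alpha_i\le192\Big(\sum_if_i^2\Big)^{1/2}\le192\sqrt{2n|\mathcal F|}\le272\sqrt{n|\mathcal F|}.$$

Adding the two contributions completes the proof. ∎

## D Proof of Proposition 1

We use the Bernstein form of Theorem 3.4 of Pinelis (1994).

**Lemma 4.** *Let $(M_k)$ be a martingale in a Euclidean space with $M_0=0$. Suppose that, almost surely, its increments have norm at most $B$ and their conditional second moments sum to at most $Q$. Then, for $x>0$,*

$$\Pr\Big(\sup_k\|M_k\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(Q+Bx/3)}\Big).$$

An *epoch* begins with a call of Refresh and lasts until the next call. Condition on the history preceding an epoch, and suppose that it starts at a configuration $\mathbf Y$ with $S(\mathbf Y)\le S(\mathbf Y^{(0)})$. Put $B:=s/(8L)$.

Sampling a matrix $\mathbf Z$ with probability $q$ and dividing by $q$ creates a centered error. This error vanishes if $q=1$. Otherwise its norm is at most $\|\mathbf Z\|_*/q$ and its second moment is at most $\|\mathbf Z\|_*^2/q$.

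**Step 1: The refresh.** The triangle inequality gives $\sum_ew_er_e(\mathbf Y)^2\le\sigma^2$. By (1),

$$\sum_{e:\,q_e^0<1}\frac{\|\mathbf Z_e\|_*^2}{q_e^0}\le\frac V{\sigma^2}\sum_ew_er_e^2\le V.$$

An oversized pair satisfies $\|\mathbf Z_e\|_*\le\|\mathbf Z_e\|_*^2/(Bq_e^0)$. Omitting all such pairs therefore creates a bias of norm at most $V/B=s/4$. The other pairs contribute centered errors of norm at most $B$, whose second moments sum to at most $V$.

**Step 2: The recursive updates.** Let $e\in\mathcal F\setminus\mathcal A$. By (4), its length is at least $\ell_e/2$ both before and after the move. Projection onto the ball of radius $\ell_e/2$ is nonexpansive, so $\mathbf u_e$ changes by at most $2\|\mathbf z_e(\mathbf H)\|/\ell_e$. If $p=1$, it does not change at all, because $z_e$ remains within $\ell_e/2$ of its value at the last recording. Hence every $e\in\mathcal E\setminus\mathcal A$ satisfies

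$$\|\mathbf U_e\|_*\le\sqrt{\tau_e}\,k_e\|\mathbf z_e(\mathbf H)\|.$$

When $q_e<1$, it follows from (1) that

$$\frac{\|\mathbf U_e\|_*}{q_e}\le\frac{\|\mathbf H\|_W}b\le B,\qquad \frac{\|\mathbf U_e\|_*^2}{q_e}\le\frac{2k_e}b\big(\|\mathbf h_i\|^2+\|\mathbf h_j\|^2\big).$$

The second moments in iteration $t$ thus sum to at most $\nu_t$. Pairs in $\mathcal A$ add no error.

**Step 3: Concentration.** Reveal the sampling decisions one at a time. An update that takes $\nu$ above $V$ is overwritten by the next refresh. This is known before its sample is drawn, so we stop the martingale before that update. The centered errors of the epoch then satisfy Lemma 4 with $Q=2V$.

With $x=s/2$, we have $Q+Bx/3=s^2/(12L)$. The probability in Lemma 4 is therefore at most $2e^{-L}$. Outside this event, every tested estimate of the epoch has error at most $s/2+s/4<s$.

**Step 4: All epochs.** There are at most $T+1$ epochs. Exclude the failure event of Lemma 1, and the event of Step 3 for each epoch that starts with $S\le S(\mathbf Y^{(0)})$. The excluded probability is at most

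$$(2T+4)e^{-L}\le\delta/(mT).$$

On the remaining event, the estimates of the first epoch are accurate. By Lemma 2 its moves decrease $S$, so the next epoch also starts with $S\le S(\mathbf Y^{(0)})$. Induction over the epochs proves the claim. ∎

## E Proof of Proposition 2

**Step 1: Implementation.** Each point stores its total path length. It also keeps a heap of its pairs in $\mathcal F$, keyed by the path length at which they expire. Finding and reinserting the pairs of $\mathcal A$ costs $\mathcal O(n+|\mathcal A|\log n)$.

The probability $q_e$ changes only when $e$ expires. We keep the next sampling time of each pair in a global heap, and draw a new geometric waiting time whenever the pair is sampled or expires. By memorylessness, this produces the distribution specified in Algorithm 1. A second heap, indexed by the number of refreshes, does the same for the fixed probabilities $q_e^0$. Finally, we maintain $\sum_{e\ni i}k_e$ for every $i$. From these sums and the norms $\|\mathbf h_i\|$, we obtain $\nu_t$ in time $\mathcal O(n+|\mathcal A|)$.

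Measure work in units of $\mathcal O(p+\log n)$ operations. Initialization costs $m$ units. An iteration costs $n+|\mathcal A|+|\mathcal B|$ units. A refresh costs $n+|\mathcal F|$ units, plus one for each drawn pair. For $p=1$, the number of jitter trials has mean at most two and is independent of the accepted value, so the same accounting holds in expectation.

**Step 2: The available surplus.** Condition on $(\tilde c_e)$, and let $\sum'$ denote summation over good iterations. These form an initial segment of the run. By Lemma 2,

$$\sum\nolimits'1\le\frac\Delta{3s^2},\qquad \sum\nolimits'\mathcal D_t\le\frac\Delta2. \tag{9}$$

Whether iteration $t$ is good is determined before its jitter is drawn. We may therefore apply Lemma 3 conditionally in each good iteration and sum. This gives

$$\mathbb E\sum\nolimits'J_t\le288\Delta,\qquad \mathbb E\sum\nolimits'N_t=\mathcal O(\Delta/\theta)\qquad(p\ge2), \tag{10}$$

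$$\mathbb E\sum\nolimits'N_t=\mathcal O\Big(\frac{L\Delta}\theta+\frac{\Delta}{s^2}\sqrt{n|\mathcal F|}\Big)\qquad(p=1). \tag{11}$$

**Step 3: Expired pairs.** Consider the iterations from a recording of $\ell_e$ up to and including the next expiry of $e$. At the start of each, $r_e\le3\ell_e/2$. The sum $\Lambda$ of their values $\lambda_e$ exceeds $\ell_e/4$. Over these iterations,

$$\sum\frac{\lambda_e}{r_e+\lambda_e}\ge\frac{\Lambda}{3\ell_e/2+\Lambda}\ge\frac17.$$

The intervals belonging to different expiries of $e$ are disjoint, so

$$\sum\nolimits'|\mathcal A_t|\le7\sum\nolimits'N_t. \tag{12}$$

**Step 4: Sampled pairs.** For $p=1$, (1) gives $\sum_eq_e\le bn$. Now let $p\ge2$ and $e\in\mathcal F$. By (2), $\tau_e\le3n\alpha_e^2/s^2$. Together with (4), this gives

$$q_e\le b\tau_ew_e+\min\Big\{1,\frac{9\tilde c_e\alpha_e^2}{\theta r_e}\Big\}.$$

If $r_e\ge\alpha_e$, the minimum is at most $18J_e/\theta$. If $r_e<\alpha_e$, then $J_e\ge\tilde c_e\alpha_e/2\ge\theta/2$ by (3), and the same bound holds. Thus $\sum_eq_e\le bn+18J/\theta$. By (9) and (10), for every $p$,

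$$\mathbb E\sum\nolimits'|\mathcal B_t|=\mathcal O(bn\Delta/s^2). \tag{13}$$

**Step 5: Refreshes.** Let $p\ge2$ and $e\in\mathcal F\setminus\mathcal A$. Then $\lambda_e\le\ell_e/2$, so $r_e+\lambda_e\le2\ell_e$. Since also $\lambda_e\le9\alpha_e/8$,

$$\frac{2\tilde c_e\lambda_e^2}{\ell_e}\le\frac{4\tilde c_e\lambda_e^2}{r_e+\lambda_e}\le6J_e.$$

Moreover, $\sum_ew_e(\|\mathbf h_i\|^2+\|\mathbf h_j\|^2)=\|\mathbf H\|_W^2\le2s^2$. Hence $\nu_t\le(4s^2+12J_t)/b$. For $p=1$ we simply have $\nu_t\le4s^2/b$.

Each refresh after the first requires the counter to accumulate more than $V$. The expected number of refreshes in good iterations is therefore at most

$$\frac1V\,\mathbb E\sum\nolimits'\nu_t=\mathcal O\Big(\frac{\Delta}{bV}\Big)=\mathcal O\Big(\frac\Delta{\kappa s^2}\Big).$$

Given the preceding history, the expected number of pairs drawn in a refresh is

$$\sum_eq_e^0\le\min\{m,n\sigma^2/V\}\le32Ln\kappa^2\le bn\kappa. \tag{14}$$

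The refreshes thus cost an expected $\mathcal O\big((bn+|\mathcal F|/\kappa)\Delta/s^2\big)$ units.

**Step 6: Total work.** Average over $(\tilde c_e)$. Lemma 1 gives $\mathbb E|\mathcal F|/\kappa\le2bn$ and $\mathbb E\sqrt{n|\mathcal F|}\le n\sqrt{2b\kappa}\le bn$. Combine Step 5 with (9)–(13), and recall that $1/\theta=bn/s^2$. The expected total is $\mathcal O(bn\Delta/s^2)$ units for $p\ge2$, and $\mathcal O(Lbn\Delta/s^2)$ units for $p=1$. Substituting $b=400L\kappa$ proves the proposition. ∎

## F Proof of Corollary 1

Here $m=n(n-1)/2$, $W_i=n_i=n-1$, $C_i\le(n-1)\bar d$ and $S(\mathbf Y^{(0)})\le4m\bar d^{\,2}$. Choose

$$\sigma=3\bar d\sqrt m,\qquad \varepsilon=\eta\bar d\sqrt m,\qquad \rho_i=\frac s{\sqrt{2m}}.$$

These choices satisfy (2) and require no dissimilarities to be read. They give $\kappa\le48/\eta$ and $\Delta/\varepsilon^2\le4/\eta^2$. Theorem 1 gives monotonicity and $\sum_i\|\mathbf g_i\|^2/(n-1)\le\eta^2\bar d^{\,2}m$, which implies the stated accuracy. It remains to avoid enumerating $\mathcal E$.

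To draw $\mathcal F$, first select each pair with the common probability $\bar\pi:=\min\{1,2\bar d\rho_1/\theta\}\ge\pi_e$. This can be done by making geometric jumps through the indices of the pairs. Read $d_e$ only for a selected pair, and retain it with probability $\pi_e/\bar\pi$. The expected number of selected pairs is

$$m\bar\pi\le\min\{m,bn\sigma/s\}\le bn\kappa=\mathcal O(Ln/\eta^2).$$

No other dissimilarity is used by the algorithm.

Only pairs in $\mathcal F$ are stored in the heaps. All other pairs share one value of $q_e$ and one value of $q_e^0$. We sample them by geometric jumps through all pairs, discarding members of $\mathcal F$ by means of a search tree. By (1) and (14), the expected number of jumps is $\mathcal O(bn)$ per iteration and $\mathcal O(bn\kappa)$ per refresh, which the analysis of Section E already allows. The sums $\sum_{e\ni i}k_e$ are initialized from $W_i=n-1$ and the pairs in $\mathcal F$.

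Initialization, including the first refresh, now takes expected time $\tilde{\mathcal O}(np/\eta^2)$. The remaining expected time is $\tilde{\mathcal O}(pn\kappa\Delta/\varepsilon^2+p)=\tilde{\mathcal O}(np/\eta^3)$, as in the proof of Theorem 1. ∎
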